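# How Fast Must the Output Settle? Sharp Conditions for Feedback Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terpin et al. proposed that feedback optimisation needs exponential stability only for the portion of the state that enters the cost. We determine how far this principle holds. We consider plants that are globally asymptotically stable for each constant input and whose output error decays at a given rate, uniformly on compact sets. For $C^1$ plants, exponential output decay implies convergence to critical points, from any compact set, for all sufficiently small gains. No slower rate does, even for $C^\infty$ plants. For real-analytic plants, decay faster than every power of time suffices. No fixed power does, even for polynomial plants. For Lipschitz plants, exponential decay does not suffice. Each counterexample is one plant, with at most seven states and a quadratic cost, on which exact convergence fails for every positive gain.

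## I. Introduction

*Feedback optimisation* connects a stable plant to an optimisation algorithm, so that the plant settles at a steady state of minimal cost [2]. In this paper, we ask how fast the measured portion of the state must settle for this to work when the remainder is only asymptotically stable.

The usual theory assumes exponential stability of the whole state. This is the case in low-gain integral control [3], [4], in the timescale separation theorem of [5], and in the distributed scheme of [6]. The condition of [7], which removes timescale separation, still makes the whole plant exponentially stable at the optimal input. Asymptotic stability alone gives convergence up to an error that vanishes with the gain [8], [9]. Exact convergence can then be obtained by postulating interconnection inequalities [10].

Terpin, Fricker, Perez, Hudoba de Badyn and Dörfler [1], motivated by robot swarms, proposed that exponential stability is needed only for the variables that affect the cost. Their theorem assumes a Lyapunov function of those variables and the input alone. This forces the set of zero output error to be invariant, which already fails for a vehicle with inertia. The related robustness results for partial exponential stability [11] and exponentially stable attractors [12] also measure the distance to an invariant set. To our knowledge, it has not been settled whether exponential convergence of the output is itself enough, or whether a slower rate would do.

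We make three contributions. First, we prove the principle for all $C^1$ plants, with a gain bound that depends on the compact set of initial conditions. Second, we show that for real-analytic plants superpolynomial output decay forces exponential decay, and therefore suffices. Third, we construct examples showing that neither result can be improved. For the plants of Assumption II.1, the outcome is as follows.

| Vector field | Output decay that suffices | Output decay that does not |
|---|---|---|
| globally Lipschitz | – | any exponential rate |
| $C^k$, $1\le k\le\infty$ | exponential | any slower rate |
| real-analytic or polynomial | superpolynomial | any fixed power of $1/t$ |

The proofs adapt several known ideas. We use the Lyapunov–Perron construction of pseudo-stable manifolds [14], and the stabilisation of ideals of Lie derivatives familiar from observation theory [15]. The smooth examples use the periodic quenching of Armstrong's super-regenerative receiver [16], and the sensitivity of slow passages through a bifurcation to small biases [17]. Fragility under decaying *external* disturbances is exhibited in [13]. Here the disturbance is generated by the optimiser itself.

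Section II states the problem. Section III proves the convergence results, and Section IV gives the matching examples.

### A. Notation

The Euclidean and induced norms are $\|\cdot\|$, and $\mathbb Jg$ is the Jacobian of $g$. We write $z^\pm=\max\{\pm z,0\}$. The letters $c,C$ denote positive constants that may change from line to line. In Section IV we identify $\mathbb R^2$ with $\mathbb C$.

### B. Preliminaries

We use three classical facts.

1. *Landau's inequality* [18]. A real $C^2$ function on a half-line satisfies $\|y'\|_\infty^2\le4\|y\|_\infty\|y''\|_\infty$.
2. The ring of real-analytic germs at a point is Noetherian [19]. If $\mathfrak m$ is the ideal of germs vanishing at the point, then $\mathfrak m^{k+1}$ consists of the germs whose $k$-jet (Taylor polynomial of degree $k$) is zero.
3. *Artin–Rees lemma* [20, Cor. 10.10]. For every ideal $\mathcal I$ of this ring there is $k$ with $\mathcal I\cap\mathfrak m^{k+1}\subseteq\mathfrak m\mathcal I$.

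## II. Problem Statement

Consider the plant
$$\dot x=f(x,u),\qquad x=(r,w)\in\mathbb R^{n_x},\quad u\in\mathbb R^{n_u},\tag{1}$$
where $r$ is measured and enters the cost, and $w$ is hidden. Inputs are $C^1$ functions of time. All plants in this paper satisfy the following assumption.

**Assumption II.1.** The map $f$ is locally Lipschitz. For every constant $u$, (1) has a globally asymptotically stable equilibrium $s(u)$. The map $s$ is continuous, and its $r$-component $h$ has a locally Lipschitz Jacobian.

As in [1], the controller is
$$\dot u=-\epsilon\,\mathbb Jh(u)^T\nabla\Phi(r),\qquad\epsilon>0.\tag{2}$$
The cost $\Phi$ is *admissible* if $\nabla\Phi$ is locally Lipschitz and $\tilde\Phi=\Phi\circ h$ has compact sublevel sets.

We call the plant *optimisable* if, for every admissible cost and every compact set of initial conditions, there is $\epsilon^*>0$ with the following property. For $0<\epsilon<\epsilon^*$, all solutions of (1)–(2) starting in that set are bounded and satisfy
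$$x(t)-s(u(t))\to0,\qquad\nabla\tilde\Phi(u(t))\to0.$$

Write $p=(x,u)$ and $F=(f,0)$, and let $\varphi_t$ be the flow of $F$. We call its trajectories *frozen*. The output error is $\xi(p)=r-h(u)$.

A *rate* is a nonincreasing function $\sigma:[0,\infty)\to(0,1]$ that tends to zero and satisfies $\sigma(t)\ge ce^{-\Lambda t}$ for some $c,\Lambda>0$. The plant has *output rate* $\sigma$ if, for every compact set $K$, there is $C$ such that
$$\|\xi(\varphi_t(p))\|\le C\sigma(t)\qquad\text{for all }p\in K,\ t\ge0.\tag{3}$$
The output *converges exponentially* if (3) holds with $\sigma(t)=e^{-\lambda t}$, where $\lambda>0$ may depend on $K$.

A rate is *sufficient* for a class of plants if every plant in the class with that output rate is optimisable. Our goal is to find all sufficient rates.

*Remark.* Assumption III.1 of [1] requires a function $W(r,u)$, comparable to $\|\xi\|^2$, with $\nabla_rW^T\dot r\le-c\|\xi\|^2$ for every $w$. Then $\{\xi=0\}$ is invariant under the frozen flow, and $\dot r\ne0$ whenever $\xi\ne0$. The proof of [1, Cor. III.1.1] infers such a $W$ from exponential convergence of $r$, but this inference is not valid in general. For example, take
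$$\ddot r=-(1+w^2)\dot r-(r-u),\qquad\dot w=-w^3+\dot r^2.$$
With $E=(\dot r^2+\xi^2)/2$, the quantity $E+|w|$ does not increase. Hence, on each compact set of initial conditions, $E+c\,\xi\dot r$ decays exponentially for small $c$, and $w\to0$. No such $W$ exists and the equilibrium is not exponentially stable, so neither [1] nor [5] applies. Theorem III.2 below does.

The particular unicycle law of [1] is discontinuous at zero position error, and lies outside the classes studied here.

## III. Closed Loop Analysis

Our main result is the following characterisation.

**Theorem III.1 (Sufficient rates).** *Let $\sigma$ be a rate, and consider plants satisfying Assumption II.1.*

*i. For each $1\le k\le\infty$, $\sigma$ is sufficient for $C^k$ plants if and only if $\limsup_{t\to\infty}\frac{\log\sigma(t)}{t}<0$.*

*ii. $\sigma$ is sufficient for real-analytic plants if and only if $\liminf_{t\to\infty}\frac{\log\sigma(t)}{\log t}=-\infty$. The same holds for polynomial plants.*

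*iii. $\sigma$ is not sufficient for globally Lipschitz plants.*

This section proves the two positive statements. The proof is completed in Section IV-C.

### A. Slowly varying inputs

The first lemma is classical in substance [8], [9].

**Lemma III.1.** *Let $X,U$ be compact. There is a compact set $X'$ such that, for every $\delta>0$, there are $T,\nu>0$ with the following property. Every solution of (1) on an interval $[0,t_1]$ with $x(0)\in X$, $u(t)\in U$ and $\|\dot u\|\le\nu$ stays in $X'$, and satisfies $\|x(t)-s(u(t))\|\le\delta$ for $T\le t\le t_1$.*

*Proof.* See Appendix A. ∎

Exact convergence requires more, namely a bound on $\xi$ that is *linear* in $\dot u$. The hidden state need not satisfy any such bound. Instead, we show that the present state is close to the endpoint of a frozen trajectory with a long past. At such a point, (3) makes the output error small.

**Lemma III.2.** *Let $f$ be $C^1$ and let the output converge exponentially. For every $p^*=(s(u^*),u^*)$ there are an open ball $B$ centred at $p^*$ and constants $C,\mu>0$ such that every solution $p(\cdot)=(x(\cdot),u(\cdot))$ of (1) lying in $B$ on $[t_0,t]$ satisfies*
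$$\|\xi(p(t))\|\le Ce^{-\mu(t-t_0)}+C\int_{t_0}^te^{-\mu(t-\tau)}\|\dot u(\tau)\|\,d\tau.\tag{4}$$

*Proof.* Let $\lambda$ be an exponent in (3) for the closed unit ball about $p^*$, and let $A=\mathbb JF(p^*)$. Choose $\mu\in(0,\lambda)$ such that $A_\mu=A+\mu I$ has no eigenvalue on the imaginary axis. Let $\Pi$ be the stable spectral projection of $A_\mu$, and define
$$\Gamma(\tau)=e^{A_\mu\tau}\Pi\quad(\tau\ge0),\qquad\Gamma(\tau)=-e^{A_\mu\tau}(I-\Pi)\quad(\tau<0).$$
This kernel is bounded and integrable. For continuous $g$, the function $y(\tau)=\int_{t_0}^t\Gamma(\tau-\tau')g(\tau')\,d\tau'$ solves $\dot y=A_\mu y+g$.

Put $N(p)=F(p)-A(p-p^*)$. Since $F$ is $C^1$, there is $\delta\le1/2$ such that $N$ has Lipschitz constant at most $1/(2\|\Gamma\|_{L^1})$ on the closed ball of radius $2\delta$ about $p^*$. Redefine $N$ outside that ball by composing with the nearest-point projection, which preserves the Lipschitz constant. Let $B$ have radius $\delta$.

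For continuous $y$ on $[t_0,t]$, set
$$g_y(\tau)=e^{-\mu(t-\tau)}\Big[N\big(p(\tau)+e^{\mu(t-\tau)}y(\tau)\big)-N(p(\tau))-(0,\dot u(\tau))\Big].$$
The map $y\mapsto\int_{t_0}^t\Gamma(\cdot-\tau')g_y(\tau')\,d\tau'$ is a $\tfrac12$-contraction in the supremum norm. Its fixed point satisfies
$$\|y\|_\infty\le Y:=2\|\Gamma\|_\infty\int_{t_0}^te^{-\mu(t-\tau)}\|\dot u(\tau)\|\,d\tau.$$
Let $\hat p(\tau)=p(\tau)+e^{\mu(t-\tau)}y(\tau)$. Differentiating, with $\dot p=F(p)+(0,\dot u)$, gives
$$\dot{\hat p}=A(\hat p-p^*)+N(\hat p).$$

If $Y\ge\delta$, then (4) holds because $\xi$ is bounded on $B$. Otherwise let
$$T=\min\{t-t_0,\ \mu^{-1}\log(\delta/Y)\}.$$
On $[t-T,t]$ we have $\|\hat p-p\|\le\delta$. Thus $\hat p$ stays where $N$ was not modified, and is a frozen trajectory there. By (3),
$$\|\xi(\hat p(t))\|\le Ce^{-\lambda T}\le Ce^{-\mu T}=C\max\{e^{-\mu(t-t_0)},\,Y/\delta\}.$$
Since $\xi$ is locally Lipschitz and $\|\hat p(t)-p(t)\|\le Y$, (4) follows. ∎

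**Proposition III.1 (Linear gain).** *Under the assumptions of Lemma III.2, let $X,U$ be compact and let $X'$ be as in Lemma III.1. There are $\nu,\mu,C>0$ such that every solution on $[0,t_1]$ with $x(0)\in X$, $u(t)\in U$ and $\|\dot u\|\le\nu$ stays in $X'$ and satisfies*
$$\|\xi(p(t))\|\le CJ(t),\qquad\text{where}\quad\dot J=-\mu J+\|\dot u\|,\quad J(0)=1.\tag{5}$$

*Proof.* Cover the compact set $\{(s(u),u):u\in U\}$ by finitely many balls from Lemma III.2. Take the smallest $\mu$ and the largest $C$. By compactness and uniform continuity of $s$, there is $\delta>0$ such that, for each $\bar u\in U$, the set
$$\{(x,u):u\in U,\ \|u-\bar u\|\le\delta,\ \|x-s(u)\|\le\delta\}$$
lies in one of these balls. Take $T,\nu$ from Lemma III.1 for this $\delta$.

For $t\le T$, (5) holds because $\xi$ is bounded on $X'\times U$ and $J\ge e^{-\mu T}$.

For $t>T$, let $t_0$ be the smallest time in $[T,t]$ such that $\|u(\tau)-u(t)\|\le\delta$ on $[t_0,t]$. Then (4) applies, and its integral is at most $J(t)$. If $t_0=T$, then $e^{-\mu(t-t_0)}\le e^{\mu T}J(t)$. If $t_0>T$, then $\int_{t_0}^t\|\dot u\|\ge\delta$, so $e^{-\mu(t-t_0)}\le J(t)/\delta$. ∎

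### B. Asymptotic behaviour

**Theorem III.2 (Convergence for $C^1$ plants).** *Suppose that Assumption II.1 holds, $f$ is $C^1$, and the output converges exponentially. Then the plant is optimisable. If $\tilde\Phi$ is strongly convex, then $u$ and $r$ converge exponentially for the same small gains.*

*Proof.* Let $K$ be the compact set of initial conditions and $X$ its projection on the state space. Put $m=\max_K\tilde\Phi$ and $U=\{\tilde\Phi\le m+1\}$. Take $X',\nu,\mu,C$ from Proposition III.1, and let $X''$ be the closed unit neighbourhood of $X'$. On $X''\times U$ there are $M,l>0$ with
$$\|\mathbb Jh(u)^T\nabla\Phi(r)\|\le M,\qquad\|\mathbb Jh(u)^T\nabla\Phi(r)-\nabla\tilde\Phi(u)\|\le l\|\xi\|.$$
Let
$$\epsilon<\epsilon^*:=\min\{\nu/M,\ \mu/(lC+1)^2\}.$$
As long as the solution stays in $X''\times U$, Proposition III.1 applies. Hence $x\in X'$ and
$$\|\nabla\tilde\Phi(u)+\dot u/\epsilon\|\le lCJ.\tag{6}$$
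As in [1], [5], we use a composite function, with $J^2/2$ in place of a Lyapunov function of the plant. For $\Psi=\tilde\Phi(u)+J^2/2$,
$$\dot\Psi\le-\frac{\|\dot u\|^2}{\epsilon}+(lC+1)J\|\dot u\|-\mu J^2\le-\frac{\|\dot u\|^2}{2\epsilon}-\frac\mu2J^2.\tag{7}$$
Thus $\tilde\Phi(u)\le m+1/2$. The solution never reaches the boundary of $X''\times U$, so (7) holds for all time.

By (7), $\dot u$ is square integrable. It is also uniformly continuous, so it tends to zero. Then $J\to0$, and (6) gives $\nabla\tilde\Phi(u)\to0$. Applying Lemma III.1 to $X'$ and $U$ from late initial times gives $x-s(u)\to0$.

If $\tilde\Phi$ is strongly convex, then $\tilde\Phi-\min\tilde\Phi\le C\|\nabla\tilde\Phi\|^2$. With (6) and (7), this gives $\dot\Psi\le-c(\Psi-\min\tilde\Phi)$. Hence $u$ and $J$ converge exponentially, and so does $r=h(u)+\xi$. ∎

### C. Real-analytic plants

For analytic plants, there is a gap in the possible output rates.

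**Theorem III.3 (Superpolynomial decay is exponential).** *Suppose that Assumption II.1 holds, $f$ is real-analytic, and the plant has an output rate with $\liminf_{t\to\infty}\log\sigma(t)/\log t=-\infty$. Then the output converges exponentially, and the plant is optimisable.*

*Proof.* Choose $t_n\to\infty$ with $\log\sigma(t_n)/\log t_n\to-\infty$. Call a sequence *negligible* if it is $O(t_n^{-k})$ for every $k$. Fix $p^*=(s(u^*),u^*)$, and let $K$ be the closed unit ball about it.

*Step 1: time derivatives.* For $j\ge1$, let $g_j=L_F^jr$ be the $j$-th Lie derivative of $r$. It is analytic, and $g_j(\varphi_t(p))$ is the $j$-th time derivative of $\xi(\varphi_t(p))$. By Lemma III.1, each $g_j$ is uniformly bounded along the frozen trajectories from $K$. Repeated use of Landau's inequality on $[t_n,\infty)$ shows that $\sup_K\|g_j\circ\varphi_{t_n}\|$ is negligible.

*Step 2: jets.* We claim that, for all $j$ and $k$, the $k$-jet of $g_j\circ\varphi_{t_n}$ at $p^*$ tends to zero.

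Since $s(u^*)$ is stable, $A=\mathbb JF(p^*)$ has no eigenvalue with positive real part. With $m=n_x+n_u$, we therefore have $\|e^{A\tau}\|\le t^m$ for $0\le\tau\le t$ and $t$ large. Extend $F$ and $g_j$ holomorphically near $p^*$, where $\|F(p)-A(p-p^*)\|\le C\|p-p^*\|^2$.

Consider a complex solution starting within $t^{-2m-2}$ of $p^*$. As long as it stays within $2t^{-m-2}$ of $p^*$, variation of constants bounds its distance from $p^*$, up to time $t$, by
$$t^{-m-2}+4C\,t^{m+1}t^{-2m-4}.$$
For large $t$ this is less than $2t^{-m-2}$, so the solution stays in that ball on all of $[0,t]$. Therefore the functions
$$H_n(y)=g_j\big(\varphi_{t_n}(p^*+t_n^{-2m-2}y)\big)$$
are holomorphic and uniformly bounded on the complex unit ball, for large $n$. By Step 1, they are bounded on the real unit ball by a negligible sequence $\eta_n>0$.

By Cauchy's estimates, the $k$-jet of $H_n$ is bounded by $\eta_n+C\delta^{k+1}$ on the real ball of radius $\delta\le1/2$. Take $\delta=\eta_n^{1/(k+1)}$. Equivalence of norms on polynomials of degree at most $k$ bounds its coefficients by
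$$C\delta^{-k}\eta_n=C\eta_n^{1/(k+1)}.$$
Undoing the scaling multiplies them by at most $t_n^{(2m+2)k}$. This proves the claim.

*Step 3: contraction.* Let $\mathcal I$ be the ideal of germs at $p^*$ generated by the components of all the $g_j$. For some $j_0$, it is generated by the components of $E=(g_1,\dots,g_{j_0})$. Hence $L_FE=ME$ near $p^*$, with $M$ an analytic matrix. For fixed $t$, trajectories starting close enough to the equilibrium $p^*$ stay in the domain of $M$ up to time $t$. Solving this linear equation along them shows that the components of $E\circ\varphi_t$ belong to $\mathcal I$.

Take $k$ from the Artin–Rees lemma. Choose row vectors of germs $c_1,\dots,c_L$ such that the $k$-jets of the $c_iE$ form a basis of the space of $k$-jets of elements of $\mathcal I$.

Each component of $E\circ\varphi_{t_n}$ has the same $k$-jet as some $\sum_ia_{in}c_iE$ with $a_{in}\in\mathbb R$. By Step 2, $a_{in}\to0$ as $n\to\infty$. The difference lies in $\mathcal I\cap\mathfrak m^{k+1}\subseteq\mathfrak m\mathcal I$, so it equals $c'E$ with $c'(p^*)=0$. Consequently,
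$$E\circ\varphi_{t_n}=Q_nE\quad\text{near }p^*,\qquad Q_n\text{ analytic},\quad Q_n(p^*)\to0.$$
Fix a large $n$. There is then a bounded neighbourhood $V$ of $p^*$ on which
$$\|E\circ\varphi_{t_n}\|\le\tfrac12\|E\|.\tag{8}$$

*Step 4: conclusion.* By Lemma III.1 and continuity of $s$, the frozen trajectories with $x(0)$ in a given compact set and $u$ near $u^*$ remain in $V$ after a common time. Iterating (8) shows that $E$, and in particular $\dot r=g_1$, decays exponentially along them, with uniform constants. Integrating from $t$ to $\infty$ gives the same for $\xi$. A finite cover of any compact set of inputs proves exponential convergence, and Theorem III.2 applies. ∎

## IV. Examples and Lower Bounds

In all examples, $r,u\in\mathbb C$, $h(u)=u$ and $\Phi(r)=|r|^2/2$. The controller is thus $\dot u=-\epsilon r$. Multiplying $f$ by a positive constant rescales both time and the gain, so failure for every gain is preserved under time rescaling.

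### A. Polynomial and smooth plants

Let $\kappa=1/100$. The hidden states are $v,\zeta\in\mathbb C$ and $z\in\mathbb R$. Write $\zeta=\rho e^{i\theta}$ and $d=u-v$. The plant is
$$
\begin{aligned}
\dot r&=u-r+\psi(\zeta),&\qquad\dot v&=u-v,\\
\dot\zeta&=\rho^2\omega(\rho)\,(i+\beta)\,\zeta,&\dot z&=a(\zeta)z-z^3+|d|^2,
\end{aligned}\tag{9}
$$
where
$$\beta=\kappa\chi(\rho)z-\rho^2,\qquad a(\zeta)=(\operatorname{Re}\zeta)^2-3(\operatorname{Im}\zeta)^2=\rho^2(2\cos2\theta-1).$$

The signal $d$ detects motion of the input. As $\zeta$ turns, $z$ is alternately amplified and quenched, and a positive $z$ pushes $\zeta$ outwards. For a constant input the quenching wins. In closed loop, the residual output keeps the input moving, and $z$ amplifies this motion enough to sustain the residual.

We use two choices of $\omega,\chi,\psi$.

**Design (P).** For an integer $q\ge1$, let $\omega=\rho^2$, $\chi=1$ and $\psi=\zeta^q$. The vector field is polynomial.

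**Design (S).** Let $\sigma$ be a rate with $\limsup\log\sigma(t)/t=0$. After rescaling time, assume $\sigma(t)\ge ce^{-t/2}$. For $n\ge3$, put $R_n=10^{-n}$. Choose $t_n$ successively, large enough that
$$\sigma(t_n)\ge e^{-R_n^6t_n},\qquad\omega_n:=\frac1{R_n^5t_n}\le R_n^n,\qquad\omega_{n+1}\le\omega_n.$$
Let $H$ be a smooth nondecreasing function, equal to $0$ on $[0,0.3]$ and to $1$ on $[1/3,\infty)$. Let $0\le\chi_0\le1$ be smooth, supported in $[1/2,2]$, and equal to $1$ on $[3/4,3/2]$. With $\Delta_n=\omega_n\sigma(t_n)$, set
$$\omega=\sum_n(\omega_n-\omega_{n+1})H(\rho/R_n),\qquad\chi=\sum_n\chi_0(\rho/R_n),\qquad\psi=\sum_n\Delta_n\chi_0(\rho/R_n)\,\zeta.$$
Then $\omega=\omega_n$ on $[R_n/3,3R_n]$. For $R_{n+1}\le\rho\le R_n$, the $k$-th derivatives in $\zeta$ of $\omega$, $\omega\chi$ and $\psi$ are $O(R_n^{n-k})$. All derivatives thus vanish at $\zeta=0$, and the vector field is $C^\infty$.

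In both designs, $\omega$ is nondecreasing and positive for $\rho>0$. Moreover, with $j=2$ in (P) and $j=0$ in (S), every $R>0$ with $\chi(R)>0$ satisfies
$$\omega(R)\le R^2,\qquad\omega(\rho)=\omega(R)(\rho/R)^j\quad\text{for }0.9R\le\rho\le1.1R.\tag{10}$$
The set $\{\zeta=0\}$ is invariant. Outside it,
$$\dot\theta=\rho^2\omega(\rho),\qquad\frac{d\log\rho}{d\theta}=\beta,\qquad a\,dt=\frac{2\cos2\theta-1}{\omega(\rho)}\,d\theta.\tag{11}$$

Let $V=\max\{2\rho,|z|\}$ and $\mathcal D=\{(\zeta,z):V\le8\kappa\}$.

**Lemma IV.1.** *Let $d$ be any continuous signal in the last two equations of (9).*

*i. $V$ decreases at a rate bounded away from zero whenever $V\ge8\kappa$ and $V^3\ge4|d|^2$.*

*ii. On $\mathcal D$, $|\beta|\le1/400$. A solution that remains in $\mathcal D$ with $\zeta\ne0$ has $\theta\to\infty$.*

*iii. Let $R=\rho(t)>0$, $\chi(R)>0$ and $G=1/\omega(R)$. If the solution lies in $\mathcal D$ on $[t-4G/R^2,t]$, then*
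$$z^-(t)\le e^{-2G},\qquad z^+(t)\le e^{-2G}+e^{4G}\int_{t-4G/R^2}^t|d|^2.$$

*Proof.* See Appendix B. ∎

We first check the behaviour under constant inputs.

**Lemma IV.2.** *The plant (9) satisfies Assumption II.1, with equilibrium $r=v=u$, $\zeta=0$, $z=0$. It has output rate $(1+t)^{-q/6}$ in design (P), and $\sigma$ in design (S).*

*Proof.* Consider the frozen trajectories from a compact set. They have $d(t)=d(0)e^{-t}$. By Lemma IV.1-i, after a common shift of time they all lie in $\mathcal D$ and satisfy $|d(t)|\le e^{-t}$ for $t\ge0$.

Fix $0<R\le4\kappa$. Suppose that $t\ge8/(R^2\omega(R))$ and $\rho(t)\ge R$. If $\chi(\rho(t))>0$, put $G=1/\omega(\rho(t))$. Then $t-4G/\rho(t)^2\ge4G$, so Lemma IV.1-iii and (10) give
$$z^+(t)\le e^{-2G}+e^{-4G}\le1/G\le\rho(t)^2.$$
Hence $\beta\le-\rho^2/2$, which also holds when $\chi(\rho(t))=0$. In either case $\frac d{dt}\rho^{-4}\ge2\omega(R)$. Undoing the shift, we obtain
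$$\rho(t)\le R\qquad\text{for all }t\ge\frac{C}{R^4\omega(R)},\tag{12}$$
where $C$ is independent of $R$.

Thus $\rho\to0$ uniformly. So does $z$, since $\frac d{dt}|z|\le\rho^2|z|-|z|^3+|d|^2$. From $\dot\xi=-\xi+\psi$ we get
$$|\xi(t)|\le Ce^{-t/2}+\sup_{\tau\ge t/2}|\psi(\zeta(\tau))|.\tag{13}$$
The equilibrium therefore attracts compact sets uniformly. Together with continuous dependence, this gives global asymptotic stability.

In (P), (12) gives $\rho\le C(1+t)^{-1/6}$, and (13) gives the stated rate.

In (S), apply (12) with $R=R_n/2$. The $n$-th term of $\psi$ vanishes after time $16CR_nt_n$, which is at most $t_n/2$ for all but finitely many $n$. For large $t$, it follows that the $n$-th term can contribute to the supremum in (13) only if $t\le t_n$. In that case it is at most $\sigma(t_n)\le\sigma(t)$. The terms have disjoint supports, so $|\xi(t)|\le C\sigma(t)$. ∎

We now close the loop. With $\partial=d/dt$, eliminating $u$ and $v$ gives
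$$(\partial+1)d=-\epsilon r,\qquad(\partial^2+\partial+\epsilon)r=\dot\psi,\qquad(\partial^2+\partial+\epsilon)(\partial+1)d=-\epsilon\dot\psi.\tag{14}$$

Suppose that, on $[t,t+1]$, the solution lies in $\mathcal D$ with $\rho>0$ and $\chi(\rho)=1$. There $\psi=\Delta\zeta^q$, where $\Delta=1$ in (P) and $(\Delta,q)=(\Delta_n,1)$ in (S). Put
$$b(t)=\Delta\,\rho(t)^{q+2}\,\omega(\rho(t)).$$
We have $\dot\psi=q\dot\theta(i+\beta)\psi$, with $\dot\theta\le(4\kappa)^4$ and $|\beta|\le1/400$. Hence, on $[t,t+1/q]$, $|\dot\psi|\ge b(t)/2$ and the argument of $\dot\psi$ varies by less than $1/100$.

Integrate the last two identities in (14) against a translate of a fixed smooth probability density supported in $(0,1/q)$. The integral of $\dot\psi$ has modulus at least $b(t)/4$. Integration by parts and the Cauchy–Schwarz inequality then give
$$(1+\epsilon)\|r\|_{L^2[t,t+1]}\ge c\,b(t),\qquad(1+1/\epsilon)\|d\|_{L^2[t,t+1]}\ge c\,b(t),\tag{15}$$
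where $c$ depends only on $q$.

**Lemma IV.3 (Barrier).** *There is $R^*>0$, depending only on the design, with the following property. Let $0<R\le R^*$, with $R\in\{R_n\}$ in design (S). Let $G=1/\omega(R)$ and $\epsilon\ge e^{-G/100}$. Suppose that a closed-loop solution has $\rho=R$ at angle $\theta^*$, and lies in $\mathcal D$ while $\theta$ runs through $[\theta^*-2\pi,\theta^*+2\pi]$. Then $\rho>R$ at angle $\theta^*+2\pi$.*

*Proof.* By (10), (11) and Lemma IV.1-ii, throughout these two turns
$$0.98R\le\rho\le1.02R,\qquad\chi(\rho)=1,\qquad0.9R^2/G\le\dot\theta\le1.1R^2/G.$$
The first turn lasts more than $5G/R^2$. Lemma IV.1-iii therefore applies at every time of the second turn, and gives $z\ge-e^{-G}$ there.

Next, $b\ge e^{-o(G)}$ as $R\to0$. In (P), this holds because $b\ge cR^{q+4}$ and $G=R^{-2}$. In (S), it holds because $G\ge R^{-2}$ and
$$b\ge cR^3G^{-2}\sigma(t_n)\ge cR^3G^{-2}e^{-RG}.$$

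The second turn contains a window $|\theta-k\pi|\le\pi/12$ for some integer $k$. On it, $a\ge(\sqrt3-1)\rho^2\ge R^2/2$. Each half of the window lasts at least $G/(5R^2)$. Let $t_1$ be the time at which it starts.

Write $\dot z=(a-z^2)z+|d|^2$, where $|a-z^2|\le1$. Variation of constants and (15) give, for small $R$,
$$z(t_1+1)\ge e^{-1}\int_{t_1}^{t_1+1}|d|^2-e^{1-G}\ge e^{-G/50-o(G)}-e^{1-G}\ge e^{-G/40}.$$
Within the window, $\dot z\ge R^2z/4$ whenever $0<z\le R/2$. So $z\ge R/2$ after a further time of at most $G/(10R^2)$, and this persists until the window ends. In particular, $z\ge R/2$ on its second half. Therefore, for small $R$,
$$\int_{\theta^*}^{\theta^*+2\pi}\beta\,d\theta\ge\frac{\kappa\pi R}{24}-2\pi\big(\kappa e^{-G}+2R^2\big)>0.$$
By (11), this is the claim. ∎

**Theorem IV.1 (Failure for every gain).** *Consider (9) with $\dot u=-\epsilon r$.*

*i. In both designs and for every $\epsilon>0$, no solution with $\zeta(0)\ne0$ satisfies $r(t)\to0$.*

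*ii. In design (P), there is $c>0$ such that, for all sufficiently small $\epsilon$, the solution starting at $r=u=v=0$, $z=0$, $\zeta=\kappa$ satisfies*
$$\limsup_{t\to\infty}|r(t)|\ge c\,\big(\log(1/\epsilon)\big)^{-(q+4)/2}.$$

*Proof.* i. Suppose that $r\to0$. Then $d\to0$ by (14), so $(\zeta,z)$ eventually remains in $\mathcal D$. By Lemma IV.2, the $(\zeta,z)$-system with $d=0$ brings all of $\mathcal D$ into any given ball about the origin within a fixed time. Continuous dependence on intervals of that length shows that $(\zeta,z)\to0$.

Since $\rho>0$ at all times, for each large $n$ there is a last time at which $\rho=R_n$. These times tend to infinity, and so do the corresponding angles. For large $n$, all hypotheses of Lemma IV.3 therefore hold with $R=R_n$. Thus $\rho$ later exceeds $R_n$, and must return to it because $\rho\to0$. This contradicts the choice of the last time.

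ii. Let $\epsilon\le1/4$. The map from $-\psi$ to $u$ is $\epsilon/(\partial^2+\partial+\epsilon)$, a cascade of two first-order lags of unit gain. As long as $\rho\le1$, we thus have $|u|\le1$, $|r|\le2$ and $|d|\le2\epsilon$. For small $\epsilon$, Lemma IV.1-i then keeps the solution in $\mathcal D$ for all time.

Put $R=(100\log(1/\epsilon))^{-1/2}$, so that $\epsilon=e^{-G/100}$. Take $\epsilon$ small enough that $R\le\min\{R^*,\kappa/2\}$. Suppose that $\rho<R$ for all large times, and consider the last time at which $\rho=R$. By then $\theta$ has advanced by at least $400\log2>2\pi$, so Lemma IV.3 gives a contradiction as before.

Hence $\rho\ge R$ at arbitrarily large times. The first inequality of (15) gives $\limsup|r|\ge cR^{q+4}$. ∎

Part ii shows that lowering the gain is a poor remedy. However large $q$ is, reaching accuracy $\eta$ by lowering the gain requires $\epsilon\le\exp(-c\,\eta^{-2/(q+4)})$.

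### B. A Lipschitz plant

The last example shows that differentiability is needed in Theorem III.2, even when the exponential bound on the output is global.

For $n\ge1$, let $\ell_n=\exp(-4^n)$ and $I_n=[2^{-n}-\ell_n,\,2^{-n}+\ell_n]$. The distance from $I_n$ to any other of these intervals exceeds $\ell_n$. Define
$$\alpha(\rho)=\inf_n\Big(\frac{\ell_n}n+\operatorname{dist}(\rho,I_n)\Big),\qquad\psi_0(\rho)=\sum_n\big(\ell_n-|\rho-2^{-n}|\big)^+.$$
With $\rho=|\zeta|$ and $d=u-v$, consider
$$\dot r=u-r+\psi_0(\rho)\frac\zeta\rho,\qquad\dot v=u-v,\qquad\dot\zeta=i\zeta+\big(\min\{|d|,\rho\}-\alpha(\rho)\big)\frac\zeta\rho.\tag{16}$$
The coefficients of $\zeta/\rho$ are Lipschitz and vanish at $\rho=0$. With these terms set to zero at $\zeta=0$, the vector field is globally Lipschitz.

**Theorem IV.2.** *The plant (16) satisfies Assumption II.1. There are $C,\lambda>0$ such that all its frozen trajectories satisfy*
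$$|r(t)-u|\le Ce^{-\lambda t}\|x(0)-s(u)\|.$$
*Nevertheless, for every $\epsilon>0$, the closed loop has periodic orbits with $r\ne0$ arbitrarily close to the optimum.*

*Proof.* Let $\rho_n=\min I_n$. For $\rho\ge\rho_n$, the infimum defining $\alpha$ is attained at an index $j\le n$, and $\alpha\ge\ell_n/n$, with equality on $I_n$. Hence
$$\int_{\rho_n}^1\frac{d\rho}{\alpha(\rho)}\le\sum_{j\le n}\Big(2j+2\log\big(1+j/\ell_j\big)\Big)\le C4^n.$$
For $\rho\ge1$ we have $\alpha\ge\rho/3$.

Consider a frozen trajectory, and let $X=|\xi(0)|+|d(0)|+\rho(0)$. Since $\dot\rho\le|d(0)|e^{-t}-\alpha(\rho)$, we have $\rho\le X$. After time $(\log X)^++\log(2n/\ell_n)$, we also have $\dot\rho\le-\alpha(\rho)/2$ whenever $\rho\ge\rho_n$. So there is an absolute constant $C_0\ge1$ with
$$\rho(t)\le\rho_n\qquad\text{for all }t\ge C_0\big(4^n+(\log X)^+\big).\tag{17}$$

Put $\lambda=1/(2C_0)$. If $\psi_0(\rho(t))>0$, then $\rho(t)$ is interior to some $I_n$. By (17),
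$$\sqrt{\ell_n}\le e^{-\lambda t}\max\{1,X\}^{1/2}.$$
Also $\sqrt{\ell_n}\le\rho_n\le\min\{1,X\}$. Multiplying the two bounds gives $\psi_0(\rho(t))\le\ell_n\le Xe^{-\lambda t}$, and hence $|\xi(t)|\le3Xe^{-\lambda t}$. Together with (17), this also shows that the equilibrium $r=v=u$, $\zeta=0$ attracts compact sets uniformly. Thus Assumption II.1 holds.

In closed loop, seek a solution with $\zeta=\rho e^{it}$ and $\rho$ constant. The linear equations for $(r,u,v)$ have the periodic solution determined by
$$r=\frac{i\,\psi_0(\rho)}{\epsilon-1+i}\,e^{it},\qquad u=i\epsilon r,\qquad d=-\frac{\epsilon r}{1+i}.$$
So $|d|=c_\epsilon\psi_0(\rho)$, where $c_\epsilon>0$ depends only on $\epsilon$. For each $n>1/c_\epsilon$, choose $\rho\in I_n$ with $\psi_0(\rho)=\ell_n/(nc_\epsilon)$. Then $|d|=\ell_n/n=\alpha(\rho)\le\rho$, and the equation for $\zeta$ holds as well. These orbits shrink to the origin as $n\to\infty$. ∎

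### C. Sharpness and robotic coordination

*Proof of Theorem III.1.* The conditions in i and ii are sufficient by Theorems III.2 and III.3.

If the condition in i fails, then $\limsup\log\sigma(t)/t=0$. By Lemma IV.2 and Theorem IV.1, design (S) is a $C^\infty$ plant with output rate $\sigma$ that is not optimisable.

If the condition in ii fails, then $\sigma(t)\ge c(1+t)^{-q/6}$ for some $q$. Design (P) is then a polynomial counterexample.

For iii, rescale time in (16) so that $\lambda\ge\Lambda$, where $\sigma(t)\ge ce^{-\Lambda t}$. ∎

Both sides carry over to the formation cost of [1]. For a finite undirected graph with edge set $\mathcal E$, desired displacements $d_{ij}$, target $\bar r$ and weights $\gamma_1,\gamma_2>0$, this cost is
$$\Phi(r)=\frac{\gamma_1}2\sum_{(i,j)\in\mathcal E}\|r_i-r_j-d_{ij}\|^2+\frac{\gamma_2}2\sum_i\|r_i-\bar r\|^2.$$
Let $\tilde r$ be its minimiser.

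**Corollary IV.1.** *Consider decoupled planar agents that satisfy Assumption II.1 with $h_i(u_i)=u_i$, under the distributed law $\dot u=-\epsilon\nabla\Phi(r)$.*

*i. If each agent is $C^1$ and its position converges exponentially under constant inputs, then $r\to\tilde r$ exponentially, from any compact set, for all sufficiently small gains.*

*ii. If all agents are copies of one of the plants (9) or (16), then for every graph, all weights and every gain, there are solutions starting arbitrarily close to the optimal equilibrium with $r\not\to\tilde r$.*

*Proof.* For i, apply Theorem III.2 to the product plant, noting that $\Phi$ is strongly convex.

For ii, each agent is invariant under a common translation of $(r_i,v_i,u_i)$. Let agent $i$ follow a common single-agent trajectory translated by $\tilde r_i$. Then $\nabla_{r_i}\Phi=\gamma_2(r_i-\tilde r_i)$. Every single-agent solution with gain $\epsilon\gamma_2$ therefore gives a solution of the swarm, and Theorems IV.1 and IV.2 apply. ∎

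## V. Conclusions and Future Work

For plants that are globally asymptotically stable under constant inputs, we characterised the output rates that guarantee exact convergence of low-gain feedback optimisation. The principle proposed in [1] holds for $C^1$ plants without any Lyapunov hypothesis, and it fails for Lipschitz plants. Its exponential rate is optimal for smooth plants. For analytic plants it can be replaced by a superpolynomial rate, but by no fixed power.

Our gain bound depends on the set of initial conditions and comes from a compactness argument, so computable bounds remain to be found. We have also not treated hidden states that approach a continuum of equilibria or a limit cycle, as the heading of a vehicle may.

## Appendix

### A. Proof of Lemma III.1

We may assume that $\delta\le1$ and that $X$ contains the closed unit neighbourhood of $s(U)$.

A globally asymptotically stable equilibrium attracts compact sets uniformly. So, for each $u_0\in U$, there is $T_0>0$ such that the frozen trajectories from $X\times\{u_0\}$ satisfy $\|x(t)-s(u_0)\|\le\delta/4$ for $t\ge T_0$. By continuous dependence, for constant $u\in U$ near $u_0$ we have $\|x(t)-s(u)\|\le\delta/2$ on $[T_0,2T_0]$. Since $x(T_0)\in X$, restarting extends this bound to all $t\ge T_0$. A finite cover of $U$ gives one time $T$ after which the bound holds for all constant inputs in $U$.

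In particular, the frozen trajectories from $X\times U$ fill a bounded set of states. Let $X'$ be its closed unit neighbourhood, which does not depend on $\delta$.

Now let $\|\dot u\|\le\nu$. For small $\nu$, Gronwall's inequality keeps $x(t)$ within $\delta/4$ of the frozen trajectory from $(x(0),u(0))$ up to time $2T$. By uniform continuity, $s(u(t))$ also stays within $\delta/4$ of $s(u(0))$. This proves the claim up to time $2T$ and gives $x(T)\in X$. Restarting at $T,2T,\dots$ completes the proof. ∎

### B. Proof of Lemma IV.1

i. If $V=|z|$, then $a\le\rho^2\le V^2/4$, so
$$\tfrac d{dt}|z|\le\tfrac14V^3-V^3+|d|^2\le-\tfrac12V^3.$$
If $V=2\rho$, then $\rho\ge4\kappa$ and $\beta\le2\kappa\rho-\rho^2\le-\rho^2/2$, so
$$\tfrac d{dt}(2\rho)\le-\rho^5\omega(\rho)\le-(4\kappa)^5\omega(4\kappa).$$

ii. On $\mathcal D$, $|\beta|\le8\kappa^2+16\kappa^2<1/400$. If $\theta$ were bounded, (11) would bound $\rho$ away from zero. Then $\dot\theta$ would be bounded away from zero, a contradiction.

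iii. Go backwards from $t$. As long as $\theta(t)-\theta\le\pi$, we have $|\log(\rho/R)|\le\pi/400$. By (10),
$$\dot\theta\ge0.9R^2/G,\qquad|1/\omega(\rho)-G|\le0.02\,G.$$
Hence there is $t'\in[t-4G/R^2,t]$ with $\theta(t)-\theta(t')=\pi$. The function $2\cos2\theta-1$ takes values in $[-3,1]$, and its integral over any interval of length $\pi$ is $-\pi$. By (11),
$$\int_{t'}^ta\le-\pi G+0.06\,\pi G\le-2G,\qquad\int_\tau^ta\le1.02\,\pi G\le4G\quad(t'\le\tau\le t).$$
Almost everywhere, $\frac d{dt}z^-\le az^-$ and $\frac d{dt}z^+\le az^++|d|^2$. Integrating these inequalities from $t'$, where $|z(t')|\le1$, gives the two bounds. ∎
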